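# The Exact Limiting Power of Differentially Private ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several differentially private versions of one-way analysis of variance (ANOVA) have been proposed and compared by simulation. We determine the limiting worst-case power of the best possible private test, including all constants. The result allows unequal and private group sizes, unknown variance and unbounded data. It covers the whole transition from the case where privacy costs nothing to the case where it is the only obstacle. We give a rank-based algorithm that approaches this limit and outputs a $p$-value that is private and valid at every sample size. Wherever privacy limits the optimal power, the power of the original private $F$ test tends to its false positive rate.

*Index Terms:* differential privacy, ANOVA, statistical power, minimax testing

## I. Introduction

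A researcher planning a study needs to know how much data will reveal the effect being sought. When the data is sensitive, the answer depends on how the participants are protected. Differential privacy [1] gives a precise standard of protection, so we can ask how much statistical power that standard must cost.

Campbell, Bray, Ritz and Groce [2] gave the first private ANOVA. Their main theorem says that the $F$ statistic of data in $[0,1]$ becomes $\epsilon$-differentially private when noise of scales about $18/\epsilon$ and $14/\epsilon$ is added to its two sums of squares. Swanberg et al. [3] gained power by replacing squares with absolute values, Couch et al. [4] by also using ranks, and Kazan et al. [5] by combining tests run on subsamples. These papers do not determine how much improvement is possible. For other private testing problems, optimal rates are known up to constant or logarithmic factors [6], [7], [8], [9]. The nearest such result is Hung's [10] on regression with random sub-Gaussian covariates. Sharper results exist for binomial data [11] and for simple and monotone likelihood ratio hypotheses [12].

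In this paper we find the optimal limiting power itself. Suppose there are $n$ rows in $k$ groups, the smallest group has $m$ rows, and we wish to detect every effect with noncentrality at least $\lambda$. Under mild growth conditions, the answer depends only on the limits $a$ and $b$ of
$$a_n=\frac{\lambda}{\sqrt{2k}},\qquad b_n=\epsilon\sqrt{\frac{m_*\lambda}{2\pi}},\qquad\text{where }\ \frac1{m_*}=\frac1m-\frac1n. \tag{1}$$
The first number measures how visible the effect is through sampling noise when it is spread over all groups. The second measures how visible it is to a private test when it is concentrated in the smallest group. An effect can be divided between these two forms, and the optimal power is the value $V(a,b)$ of an explicit optimization problem that accounts for every such division (Theorem 6).

We also give an algorithm whose limiting power comes arbitrarily close to $V(a,b)$. It needs no bounds on the data. Its reference distribution depends on the private group sizes, and we show that its $p$-value can be released nonetheless.

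Two consequences are easy to state. With many groups, a private test can match the worst-case power of the classical $F$ test exactly when $\epsilon^2m\sqrt k\to\infty$. Under strong privacy, with equal groups and standardized effect size $f=\sqrt{\lambda/n}$, the number of rows needed for level $\alpha$ and power $1-\beta$ is asymptotically
$$\frac{\sqrt{2\pi(k-1)}}{\epsilon f}\,\log\frac1{4\alpha\beta}.$$

We build on several existing ideas. Our statistics use Huber's loss [14] and classical normal and median scores [15], and the benefit of absolute values and ranks for private ANOVA comes from [3], [4]. Our $p$-value extends the quantile argument that Kim and Schrab [13] use to release the decision of a permutation test. Our impossibility proof combines the coupling method of [6] with the usual spherical mixture [16].

## II. Background

We first fix notation and record the facts we need about privacy and about the classical test.

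### A. Differential Privacy

A database has $n$ rows. Row $j$ holds a group label $i(j)\in\{1,\dots,k\}$ and a value $y_j\in\mathbb R$. The numbers $n$ and $k\ge2$ are public. Two databases are *neighbors* if they differ in one row, whose label and value may both change.

**Definition 1** ([1]). An algorithm $A$ is *$\epsilon$-differentially private* if $\Pr[A(D)\in S]\le e^\epsilon\Pr[A(D')\in S]$ for all neighbors $D,D'$ and all measurable $S$.

Post-processing preserves privacy, and privacy parameters add under composition. The *sensitivity* of a statistic is its largest change between neighbors. We write $\mathrm{Lap}(\gamma)$ for the law with density $e^{-|x|/\gamma}/(2\gamma)$, and $\Lambda$ for the distribution function of $\mathrm{Lap}(1)$. For $s\ge0$ let
$$G_s(p)=\Lambda\big(\Lambda^{-1}(p)+s\big)=\begin{cases}e^sp,&0\le p\le e^{-s}/2,\\ 1-e^{-s}/(4p),&e^{-s}/2\le p\le1/2,\\ 1-e^{-s}(1-p),&1/2\le p\le 1.\end{cases}$$
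This function is increasing and concave in $p$, and it is nondecreasing and $\tfrac12$-Lipschitz in $s$. Its role as the limiting form of group privacy is known [17]. We use the following version.

**Theorem 1.** *Let $\psi(D)$ be the rejection probability of an $\epsilon$-differentially private test. If $D$ and $D'$ differ in $h$ rows, then $\psi(D')\le G_{(h+1)\epsilon}(\psi(D))$.*

*Proof.* Assume $p=\psi(D)<p'=\psi(D')$. If both are at most $1/2$, use $p'\le e^{h\epsilon}p$. If both are at least $1/2$, use $1-p\le e^{h\epsilon}(1-p')$.

Otherwise change the rows one at a time. For some $t$, the rejection probability is at most $1/2$ after $t$ changes and exceeds $1/2$ after $t+1$. Then $1/2\le e^{(t+1)\epsilon}p$ and $1/2\le e^{(h-t)\epsilon}(1-p')$. Multiplying gives
$$\Lambda^{-1}(p')-\Lambda^{-1}(p)=-\log\big(4p(1-p')\big)\le(h+1)\epsilon.\qquad∎$$

### B. ANOVA Testing

In the ANOVA model the labels are fixed, group $i$ has $n_i$ rows, and the values are independent with $y_j\sim\mathcal N(\mu_{i(j)},\sigma^2)$. The null hypothesis is that all $\mu_i$ agree. Put $m=\min_i n_i$, so that $m\le m_*\le 2m$ in (1).

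Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on groups and sum to zero. When no group is empty, $P$ has rank $k-1$ and diagonal entries at most $1/m$. The between-group sum of squares is $\mathrm{SSA}=\|Py\|^2$. It has the law $\sigma^2\chi^2_{k-1}(\nu)$, with *noncentrality*
$$\nu=\sum_i n_i(\mu_i-\bar\mu)^2/\sigma^2,\qquad \bar\mu=\sum_i n_i\mu_i/n .$$
The within-group sum of squares SSE is an independent $\sigma^2\chi^2_{n-k}$ variable. The $F$ test rejects when SSA/SSE is large.

**Definition 2.** Fix $\alpha\in(0,1)$, the labels, and $\lambda>0$. The *worst-case power* of a test is the infimum of its rejection probability over all $(\mu,\sigma)$ with $\nu\ge\lambda$. The *optimal private power* is the supremum of this quantity over $\epsilon$-differentially private tests of level $\alpha$.

Throughout, $N$ is standard normal, $\Phi$ is its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. When $k,m\to\infty$ and $a_n\to a$, the central limit theorem shows that the worst-case power of the public $F$ test tends to $\Phi(a-z_\alpha)$.

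## III. Our Algorithm

We use one statistic for many small differences and another for a few larger ones. The first uses a vanishing share of the privacy budget, which leaves almost all of it for the second.

The algorithm takes the target $\lambda$ and a tuning parameter $\zeta\in(0,1/8]$, and sets
$$B=\sqrt{\tfrac12\log(1/\zeta)},\qquad \tau=\zeta\min\{1,\epsilon\lambda\},\qquad \rho=\zeta\tau,\qquad d=\frac{\log(2k/\zeta)}{2\rho}. \tag{2}$$
Write $[t]_B$ for $t$ clipped to $[-B,B]$, and let $\kappa=\mathbb E([N]_B^2)$. Let $R_j$ be the rank of $y_j$, with ties broken by row number. The scores $x_j=[\Phi^{-1}(R_j/(n+1))]_B$ sum to zero. Define
$$T=\max_{u\in[-\tau,\tau]^k}\ \sum_{j=1}^n\big(2u_{i(j)}x_j-u_{i(j)}^2\big),\qquad X=\frac{T-(k-1)\kappa}{\lambda}.$$
The maximizing $u_i$ is the mean score $\bar x_i$ of group $i$, clipped to $[-\tau,\tau]$. Thus $T$ is the SSA of the scores with Huber's loss in place of the square. In particular, $T=\|Px\|^2$ whenever all $|\bar x_i|\le\tau$.

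**Theorem 2.** *The sensitivity of $X$ is at most $8B\zeta\epsilon$. If the ranks are held fixed and one label changes, then $X$ changes by at most $4B\zeta\epsilon$.*

*Proof.* It is enough to bound the change in the sum for each fixed $u$. Since $\tau\le B$, the term of the altered row lies in $[-2\tau B-\tau^2,\,2\tau B-\tau^2]$, so it changes by at most $4\tau B$.

If that row moves to a new rank, each row it passes moves by one place. The absolute changes in their scores telescope to at most $2B$, which contributes at most another $4\tau B$. Now divide by $\lambda$ and use $\tau/\lambda\le\zeta\epsilon$. ∎

For the second statistic, let $S_i(c)$ be the number of values in group $i$ that exceed $c$, minus the number that do not. Define
$$W=\frac\epsilon2\,\min_{c\in\mathbb R}\ \sum_{i=1}^k\big(|S_i(c)|-\rho n_i-d\big)_+ .$$
Roughly, $W/\epsilon$ counts the rows that must change before the groups could plausibly share a median. Both $X$ and $W$ can be computed by sorting the values and sweeping through them.

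**Theorem 3.** *The sensitivity of $W$ is at most $(1+\rho)\epsilon$.*

*Proof.* Fix $c$. Deleting a row changes one summand by at most $1+\rho$, and so does inserting its replacement. Taking the minimum over $c$ preserves the bound. ∎

We combine the statistics through a *link*, by which we mean a bounded, nondecreasing, Lipschitz function $g:\mathbb R\to\mathbb R$. Let $X^*$ denote $X$ computed with the actual labels and uniformly random ranks.

> **Algorithm 1: Private ANOVA**
>
> **Input:** database $D$; parameters $\epsilon,\lambda,\zeta$; a link $g$ with Lipschitz constant $\ell$.
>
> 1. Set $\gamma=1+\rho+20\ell B\zeta$.
> 2. Compute $Y=g(X)+W+L$, where $L\sim\mathrm{Lap}(\gamma)$.
> 3. Let $H_D(t)=\Pr[g(X^*)+L'\ge t]$, where $L'\sim\mathrm{Lap}(\gamma)$ is independent of $X^*$.
>
> **Output:** $\hat p=\min\{1,\,H_D(Y)+\zeta\}$. The test rejects when $\hat p\le\alpha$.

The function $H_D$ depends on the private group sizes, so privacy does not follow from post-processing $Y$.

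**Theorem 4.** *Algorithm 1 satisfies $\epsilon$-differential privacy for every choice of its parameters.*

*Proof.* Let $D,D'$ be neighbors. Put $U=g(X)+W$ and $U^*=g(X^*)$, and use the same random ranks for both databases. By Theorems 2 and 3,
$$|U_D-U_{D'}|\le\Delta_1:=(1+\rho+8\ell B\zeta)\epsilon,\qquad |U^*_D-U^*_{D'}|\le\Delta_0:=4\ell B\zeta\epsilon .$$
The function $H_D$ is a continuously differentiable bijection from $\mathbb R$ to $(0,1)$ with negative derivative. Call its inverse $q_D$. The second bound gives $H_{D'}(t+\Delta_0)\le H_D(t)\le H_{D'}(t-\Delta_0)$, so $|q_D-q_{D'}|\le\Delta_0$.

By a change of variables, the density of $H_D(Y)$ at $p\in(0,1)$ is
$$\frac{\exp(-|q_D(p)-U_D|/\gamma)}{\mathbb E\exp(-|q_D(p)-U_D^*|/\gamma)} .$$
Passing to $D'$ changes the logarithm of the numerator by at most $(\Delta_0+\Delta_1)/\gamma$, and that of the denominator by at most $2\Delta_0/\gamma$. The total is $(\Delta_1+3\Delta_0)/\gamma=\epsilon$. Finally, $\hat p$ is a fixed function of $H_D(Y)$. ∎

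### A. Computing $p$-values

The validity of the output requires neither normality nor large groups.

**Theorem 5.** *If the values are independent draws from one continuous distribution, then for any labels, $\Pr[\hat p\le t]\le t$ for all $t\in[0,1]$.*

*Proof.* Whenever the values in a nonempty group $i$ are i.i.d., the Dvoretzky–Kiefer–Wolfowitz inequality [18] states that
$$\Pr\Big[\sup_c|S_i(c)-\mathbb ES_i(c)|>r\Big]\le2e^{-r^2/(2n_i)}.$$
We have $(\rho n_i+d)^2\ge4\rho n_id=2n_i\log(2k/\zeta)$. Hence, with probability at least $1-\zeta$,
$$|S_i(c)-\mathbb ES_i(c)|\le\rho n_i+d\quad\text{for all } i \text{ and } c. \tag{3}$$
Taking $c$ to be the common median shows that $W=0$ on this event.

The ranks are uniformly random, so $H_D(g(X)+L)$ is uniform on $(0,1)$. For $\zeta\le t<1$ we get $\Pr[\hat p\le t]\le\zeta+(t-\zeta)$. The other values of $t$ are trivial. ∎

One can also simulate $K$ copies of $g(X^*)+L'$ and replace $H_D(Y)$ by $(1+K')/(1+K)$, where $K'$ counts the copies that are at least $Y$. Given $H_D(Y)$, this count is binomial with no further dependence on $D$, so privacy is preserved. Validity follows as above from exchangeability.

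## IV. Results

We consider a sequence of problems in which $k$, the group sizes, $\epsilon$ and $\lambda$ may all vary with $n$, while $\alpha$ is fixed. We assume
$$\lambda\to\infty,\qquad \epsilon m\to\infty,\qquad m/\log k\to\infty. \tag{4}$$
The number of groups may stay bounded, and the ratio of the largest group to the smallest is unrestricted.

The middle condition is necessary for any private test to have worst-case power tending to one. Indeed, an arbitrarily large effect can be placed in the smallest group. Theorem 1 and Jensen's inequality then limit the power to $G_{(m+1)\epsilon}(\alpha)$.

For finite $a,b\ge0$ define
$$V(a,b)=\sup_{\substack{\psi:\mathbb R\to[0,1]\\ \mathbb E\psi(N)\le\alpha}}\ \inf_{0\le w\le1}\ \mathbb E\,G_{b\sqrt w}\Big(\psi\big(N+(1-w)a\big)\Big), \tag{5}$$
where $\psi$ is measurable. This is a concave maximization over functions of one variable. The number $w$ represents the share of the noncentrality that is concentrated in the smallest group. At infinity we set
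$$V(a,\infty)=\Phi(a-z_\alpha),\qquad V(\infty,b)=G_b(\alpha),\qquad V(\infty,\infty)=1.$$

**Theorem 6 (Main theorem).** *Assume (4), and let $a_n\to a$ and $b_n\to b$ in $[0,\infty]$. Then the optimal private power converges to $V(a,b)$. If $a,b>0$, then for every $\eta>0$, Algorithm 1 can be tuned to have worst-case power at least $V(a,b)-\eta-o(1)$.*

We prove this in the next three subsections.

### A. A Limit on Every Private Test

The following bound holds even for tests that are told the labels, the variance and the null mean.

**Theorem 7.** *Under the assumptions of Theorem 6, every sequence of $\epsilon$-differentially private tests of level $\alpha$ has worst-case power at most $V(a,b)+o(1)$.*

*Proof.* Let $\psi_n(D)$ be the rejection probability. Take $\sigma=1$ and null mean $0$, and let group 1 have size $m$. Suppose first that $a$ and $b$ are finite. Then $k\to\infty$ and $\epsilon\to0$.

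Let $E\subset\mathbb R^n$ be the space of vectors that are constant on groups, vanish on group 1 and sum to zero. It has dimension $k-2$. Given $w\in[0,1]$, draw a mean vector uniformly from the sphere of radius $\sqrt{(1-w)\lambda}$ in $E$, and let $D_w$ be a database with this mean vector.

Let $D_w'$ have the same means, except that group 1 has mean $\theta=\sqrt{w\lambda m_*}/m$. The indicator vector $\mathbf 1_1$ of group 1 satisfies $\|P\mathbf 1_1\|^2=m^2/m_*$ and $P\mathbf 1_1\perp E$. So $D'_w$ is drawn from a mixture of alternatives, each with noncentrality exactly $\lambda$.

The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$ is at most $\theta/\sqrt{2\pi}$. We can therefore couple the two databases to differ in a binomial number $h$ of rows, with
$$\mathbb E[\epsilon h]\le b_n\sqrt w,\qquad \operatorname{Var}(\epsilon h)\le\epsilon b_n\to0.$$
Theorem 1 and the Lipschitz property of $G$ give, uniformly in $w$,
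$$\mathbb E\psi_n(D'_w)\le\mathbb E\,G_{b\sqrt w}(\psi_n(D_w))+o(1). \tag{6}$$

Let $R$ be the squared length of the projection of the values of $D_w$ onto $E$, and let $Q=(R-k)/\sqrt{2k}$. By rotational symmetry, the conditional law of $D_w$ given $Q$ does not depend on $w$. Put $\bar\psi_n(q)=\mathbb E[\psi_n(D_w)\mid Q=q]$, extended by zero outside the range of $Q$. By conditional Jensen, the expectation on the right of (6) is at most $\mathbb E\,G_{b\sqrt w}(\bar\psi_n(Q))$.

The variable $R$ is distributed as the independent sum $\chi^2_{k-3}+(N+\sqrt{(1-w)\lambda})^2$. By Stirling's formula and Scheffé's lemma, $(\chi^2_{k-3}-k)/\sqrt{2k}$ converges to $N$ in total variation. The second summand divided by $\sqrt{2k}$ is $(1-w)a+o_P(1)$, uniformly in $w$. Hence $Q$ converges to $N+(1-w)a$ in total variation, uniformly in $w$. The worst-case power is thus at most
$$\inf_w\mathbb E\,G_{b\sqrt w}\big(\bar\psi_n(N+(1-w)a)\big)+o(1).$$
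Since $D_1$ follows the null, $\mathbb E\bar\psi_n(N)\le\alpha+o(1)$. So $t_n\bar\psi_n$ is feasible in (5) for some $t_n\le1$ tending to $1$. Concavity gives $G_s(t_np)\ge t_nG_s(p)$, and the claim follows.

If $a=\infty$ and $b<\infty$, use only $w=1$. The proof of (6) still applies, and Jensen's inequality gives the bound $G_b(\alpha)+o(1)$. If $a<\infty$ and $b=\infty$, use only $w=0$. No coupling is needed, and the Neyman–Pearson lemma applied to $\bar\psi_n$ gives $\Phi(a-z_\alpha)+o(1)$. The case $a=b=\infty$ is trivial. ∎

### B. Many Small Differences

If $a=0$ or $b=0$, then $V(a,b)=\alpha$, which is attained by ignoring the data. From now on assume $a,b>0$. Then $\sqrt k=O(\lambda)$, and so
$$\omega:=\min\{m,\lambda\}/\log k\to\infty.$$
We choose $\zeta\to0$ with $\log(1/\zeta)=o(\log\omega)$, for example $\zeta=1/\log\omega$ for large $n$. Then $B\to\infty$ and $B\zeta\to0$, so $\gamma\to1$ for any fixed link.

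Since $\epsilon^2m\lambda$ is bounded away from zero, $\rho^2m$ is at least a constant times $\zeta^4\omega\log k$. Therefore
$$\rho^2m/\log(2k/\zeta)\to\infty. \tag{7}$$
In particular, $d\le\rho m$ and $1/m\le\zeta$ for large $n$. We read $N/a$ as $0$ when $a=\infty$.

**Theorem 8.** *Suppose $\sigma=1$, all group means lie in an interval of length $\tau/2$, and $\nu/\lambda\to r\in[0,\infty]$. Then $X$ converges in distribution to $r+N/a$. For $r=\infty$ this means that $X\to\infty$ in probability.*

*Proof.* Ranks are unchanged by a common shift. We may therefore write $y=\theta+Z$, where $Z$ is standard normal in $\mathbb R^n$, $P\theta=\theta$ and $|\theta_j|\le\tau/2$. Then $\nu=\|\theta\|^2\le n\tau^2$. Let $\xi_j=[y_j]_B$ and $e=x-\xi$. We first bound the error $e$ caused by ranking, and then analyze $\xi$.

*The size of $e$.* Let $\hat F$ be the empirical distribution function of all the values. Symmetrization and Doob's inequality give $\mathbb E\|\hat F-\mathbb E\hat F\|_\infty^2\le16/n$. Since $\sum_j\theta_j=0$, Taylor's theorem gives $\|\mathbb E\hat F-\Phi\|_\infty\le\nu/n$. Also $|R_j/(n+1)-\hat F(y_j)|\le1/n$. The map $t\mapsto[\Phi^{-1}(t)]_B$ has Lipschitz constant $\sqrt{2\pi}\,e^{B^2/2}=\sqrt{2\pi}\,\zeta^{-1/4}$. Together these give
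$$\mathbb E\|e\|_\infty^2=O\big(\zeta^{-1/2}(1/n+\nu^2/n^2)\big). \tag{8}$$
By (7) and $\nu/n\le\tau^2\le\zeta\tau$, it follows that $\|e\|_\infty=o_P(\tau)$.

*The projection of $e$.* The density of every $y_j$ dominates the function $t\mapsto\Phi'(|t|+\tau/2)$, whose integral is at least $1-\tau$. We can therefore generate the data by first selecting a random set $J$ of rows with $\mathbb E|J|\le n\tau$, and then drawing all values outside $J$ independently from one common law. Given $J$ and the values in $J$, the entries of $e$ outside $J$ are exchangeable.

Let $\bar e$ be the mean of those entries, or zero if there are none. Write $e-\bar e\mathbf 1=e'+e''$, with $e'$ supported outside $J$ and $e''$ supported on $J$. Then $\|e''\|^2\le4|J|\,\|e\|_\infty^2$.

Put $n'=n-|J|$. If $n'\le1$, then $e'=0$. Otherwise, by exchangeability, the conditional expectation of $e'e'^{\top}$ is an orthogonal projection of rank $n'-1$ times the conditional mean of $\|e'\|^2/(n'-1)$. The latter variable is at most $2\|e\|_\infty^2$. Hence $\mathbb E\|Pe'\|^2\le2k\,\mathbb E\|e\|_\infty^2$. Since $P\mathbf 1=0$ and $k+n\tau\le2n\zeta$, (8) gives
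$$\|Pe\|=O_P\big(\zeta^{1/4}(1+\nu/\sqrt n)\big)=o_P(1+\nu/\sqrt n). \tag{9}$$

*The clipped values.* The function $t\mapsto\mathbb E[t+N]_B$ vanishes at zero, and its derivative tends to $1$ uniformly on $[-1,1]$. Thus $\|P\,\mathbb E\xi\|^2=(1+o(1))\nu$. Put $\xi^0=\xi-\mathbb E\xi$. The cross term $\langle P\,\mathbb E\xi,\xi^0\rangle$ is $O_P(\sqrt\nu)=o_P(\lambda+\nu)$.

The function $t\mapsto\operatorname{Var}([t+N]_B)$ is even and equals $\kappa$ at zero. Differentiating the normal density shows that its second derivative is bounded on $[-1,1]$, uniformly in $B$. Since $P_{jj}\le1/m$,
$$\mathbb E\|P\xi^0\|^2=\sum_jP_{jj}\operatorname{Var}(\xi_j)=(k-1)\kappa+O(\nu/m).$$

For independent centered pairs $(A_j,A'_j)$, expanding the variance gives
$$\operatorname{Var}(A^\top PA')\le2\operatorname{tr}(P)\,\max_j(\mathbb EA_j^4)^{1/2}\,\max_j(\mathbb EA_j'^4)^{1/2}.$$
Apply this with $A=\xi^0-Z$ and $A'=\xi^0+Z$. Because $B\to\infty$, the fourth moments of $A$ tend to zero uniformly, while those of $A'$ stay bounded. So $\|P\xi^0\|^2-\|PZ\|^2$ has variance $o(k)$. Combining these estimates and using $\sqrt k=O(\lambda)$,
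$$\|P\xi\|^2-(k-1)\kappa=\nu+\big(\|PZ\|^2-(k-1)\big)+o_P(\lambda+\nu). \tag{10}$$

*Conclusion.* We have $\|P\xi\|=O_P(\sqrt k+\sqrt\nu)$ and $k,\nu\le n$. By (9),
$$2\|P\xi\|\|Pe\|+\|Pe\|^2=o_P(\lambda+\nu),$$
so (10) also holds with $x$ in place of $\xi$.

Each group average $\bar\xi_i$ has expectation at most $\tau/2$ in absolute value, and it is an $n_i^{-1/2}$-Lipschitz function of $Z$. By Gaussian concentration and (7),
$$\Pr\big[\max_i|\bar\xi_i|>3\tau/4\big]\le2ke^{-m\tau^2/32}\to0.$$
Since $\|e\|_\infty=o_P(\tau)$, we have $T=\|Px\|^2$ with probability tending to one.

Now divide (10) by $\lambda$. The variable $(\|PZ\|^2-(k-1))/\lambda$ converges to $N/a$, by the central limit theorem if $a<\infty$ and by Chebyshev's inequality otherwise. ∎

### C. The Power of Our Algorithm

We first turn a nearly optimal solution of (5) into a link.

**Theorem 9.** *Let $0<a\le\infty$, $0\le b'<\infty$ and $\eta>0$. There is a link $g$ such that $\mathbb E\Lambda(g(N/a))<\alpha$ and*
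$$\mathbb E\,\Lambda\big(g(1-w+N/a)+b'\sqrt w\big)\ge V(a,b')-\eta\quad\text{for all }w\in[0,1].$$
*Moreover, $V(a,\cdot)$ is nondecreasing and continuous on $[0,\infty]$.*

*Proof.* Let $a<\infty$, fix a small $\delta>0$, and take $\psi$ within $\delta$ of optimal in (5). For $t\ge0$,
$$\mathbb EG_s(\psi(N+t))=\mathbb E\big[G_s(\psi(N))\,e^{tN-t^2/2}\big].$$
Replace $\psi$ by its nondecreasing rearrangement under the normal law. This preserves $\mathbb E\psi(N)$ and, by the rearrangement inequality, decreases none of these expectations. Now set
$$\tilde\psi(x)=\frac{\delta\alpha}2+\frac{1-\delta}{\delta}\int_{x-\delta}^x\psi(t)\,dt,\qquad g(x)=\Lambda^{-1}(\tilde\psi(ax)).$$
The function $\tilde\psi$ is nondecreasing, Lipschitz and bounded away from $0$ and $1$, so $g$ is a link. Also $\mathbb E\tilde\psi(N)\le\delta\alpha/2+(1-\delta)\alpha<\alpha$.

Concavity gives $G_s(\tilde\psi(x))\ge(1-\delta)G_s(\psi(x-\delta))$, and a shift by $\delta$ moves a standard normal law by at most $\delta$ in total variation. The total loss is at most $3\delta$, so any $\delta\le\eta/3$ works.

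If $a=\infty$, take $g(x)=\Lambda^{-1}(\alpha)-\delta+\min\{x_+,\delta\}/\delta^2$. Then $\Lambda(g(0))<\alpha$, and
$$g(1-w)+b'\sqrt w\ge\Lambda^{-1}(\alpha)-\delta+\min\{1/\delta,\ b'\sqrt{1-\delta}\}.$$
This suffices for small $\delta$.

Monotonicity and continuity at finite $b'$ follow from the properties of $G$, as does continuity at infinity when $a=\infty$. For finite $a$, taking $w=0$ shows that $V(a,b')\le\Phi(a-z_\alpha)$. Conversely, the function $\psi(x)=\max\{\delta,\mathbf 1[x>z_{\alpha-\delta}]\}$ is feasible. Treating $w\le\delta$ and $w>\delta$ separately gives
$$V(a,b')\ge\min\big\{\Phi((1-\delta)a-z_{\alpha-\delta}),\ G_{b'\sqrt\delta}(\delta)\big\}.$$
Let $b'\to\infty$ and then $\delta\to0$. ∎

The main step is to show that every alternative divides its noncentrality between $X$ and $W$ with no asymptotic loss.

**Theorem 10.** *Let $b'$ be finite with $0<b'\le b$. With the link of Theorem 9 and $\zeta$ chosen as above, Algorithm 1 has worst-case power at least $V(a,b')-\eta-o(1)$.*

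*Proof.* Theorem 8 under the null gives $H_D(0)\to\mathbb E\Lambda(g(N/a))<\alpha$. So for large $n$ the test rejects whenever $Y>0$.

Take any sequence of alternatives with $\nu\ge\lambda$. It suffices to show that every subsequence has a further subsequence along which the bound holds. By scale invariance assume $\sigma=1$.

We have $|\mathbb ES_i(c)|=n_i(2\Phi(|\mu_i-c|)-1)$ and $d\le\rho m$. On the event (3), whose probability tends to one,
$$W\ge s_n:=\min_c\ \epsilon\sum_in_i\Big(\Phi(|\mu_i-c|)-\tfrac12-2\rho\Big)_+ .$$
The minimum is attained between the smallest and largest means. Shift the data so that it is attained at $c=0$, and pass to a subsequence with $s_n\to s\in[0,\infty]$. If $s=\infty$, the power tends to one because $g$ is bounded.

Suppose $s<\infty$. Since $\epsilon m\to\infty$ and $\rho\to0$, we must have $\max_i|\mu_i|\to0$. Call group $i$ *distant* if $|\mu_i|>\tau/4$. Because $\rho=\zeta\tau$, uniformly over distant groups,
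$$\Phi(|\mu_i|)-\tfrac12-2\rho=(1+o(1))\,|\mu_i|/\sqrt{2\pi}.$$
Consequently
$$M:=\sum_{i\text{ distant}}n_i|\mu_i|\le(1+o(1))\sqrt{2\pi}\,s_n/\epsilon. \tag{11}$$

Write the mean vector in $\mathbb R^n$ as $u+v$, with $v$ supported on the distant groups and $u$ on the rest. The indicator $\mathbf 1_i$ of group $i$ satisfies $\|P\mathbf 1_i\|^2=n_i^2(1/n_i-1/n)\le n_i^2/m_*$. The triangle inequality and (11) give
$$\|Pv\|^2\le M^2/m_*\le(1+o(1))\,\lambda s_n^2/b_n^2 .$$
Since $u$ and $v$ have disjoint supports and $\tau\le\zeta\epsilon\lambda$,
$$|\langle u,Pv\rangle|=\frac1n\Big|\sum_ju_j\Big|\Big|\sum_jv_j\Big|\le\frac{\tau M}4=O(\zeta\lambda)=o(\lambda).$$
Pass to a further subsequence with $\|Pu\|^2/\lambda\to r\in[0,\infty]$. From $\lambda\le\|P(u+v)\|^2$ we obtain $1\le r+s^2/b'^2$. With $w=\min\{1,s^2/b'^2\}$, this gives
$$r\ge1-w,\qquad s\ge b'\sqrt w. \tag{12}$$

Couple the database with one whose mean vector is $u$, so that the expected number of differing rows is at most $M/\sqrt{2\pi}=O(1/\epsilon)$. By Theorem 2, the two values of $X$ differ by $O_P(B\zeta)=o_P(1)$. Theorem 8 applies to the second database. Hence $X$ converges in distribution to $r+N/a$ for the first as well.

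Since $L$ is independent of the data and $\gamma\to1$,
$$\liminf\Pr[Y>0]\ge\mathbb E\,\Lambda\big(g(r+N/a)+s\big)\ge V(a,b')-\eta.$$
The last step uses (12), the monotonicity of $g$, and Theorem 9. ∎

*Proof of Theorem 6.* Theorem 7 gives the upper bound. Algorithm 1 is private and has level $\alpha$ by Theorems 4 and 5. If $b<\infty$, apply Theorem 10 with $b'=b$. Otherwise take $b'$ large and use the continuity in Theorem 9. Since $\eta$ is arbitrary, the optimal private power converges to $V(a,b)$. ∎

The tuning depends on the private group sizes only through $m$, and a private estimate is enough. The sensitivity of $m$ is $1$. For a fixed small $\delta$, release $\hat m=m+\mathrm{Lap}(1/(\delta\epsilon))$ and run Algorithm 1 with budget $(1-\delta)\epsilon$. By (4), $\hat m/m\to1$ in probability.

Choose a finite grid, starting at $0$, that cuts $[0,\infty]$ into intervals on which $V(a,\cdot)$ varies by at most $\delta$. Compute $\zeta$ and an estimate $\hat b$ of $b_n$ from $\hat m$. Let $b'$ be the largest grid point not exceeding $(1-2\delta)\hat b$, and output a uniform $p$-value if $b'=0$ or the estimates are out of range. Conditioning on $\hat m$, Theorem 10 gives limiting power at least $V(a,(1-3\delta)b)-\delta-\eta$. So keeping the group sizes private costs nothing in the limit.

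### D. Consequences and Comparisons

We can now say exactly when privacy is free, and what it costs when it is the dominant constraint.

**Corollary 1.** *In the setting of Theorem 6, let $0<a<\infty$. The optimal private power has the same limit as the power of the public $F$ test if and only if $\epsilon^2m\sqrt k\to\infty$.*

*Proof.* The condition says that $b=\infty$. So we must show that $V(a,b)<\Phi(a-z_\alpha)$ for finite $b$.

Suppose not, and take a maximizing sequence $\psi_j$ in (5). The case $w=0$ and the level constraint force
$$\mathbb E\big[(\mathbf 1[N>z_\alpha]-\psi_j(N))(e^{aN}-e^{az_\alpha})\big]\to0.$$
The integrand is nonnegative, so $\psi_j(N)\to\mathbf 1[N>z_\alpha]$ in probability. At $w=1$ this gives $\mathbb EG_b(\psi_j(N))\to\alpha<\Phi(a-z_\alpha)$, a contradiction. ∎

**Corollary 2.** *Consider $k\ge2$ equal groups and $\lambda=nf^2$, where $f/\epsilon\to\infty$ and $f\sqrt k\to0$. If $\epsilon fn/\sqrt{2\pi(k-1)}\to s\in(0,\infty)$, then the optimal private power tends to $G_s(\alpha)$. For $\alpha,\beta<1/2$, this limit is at least $1-\beta$ exactly when $s\ge\log(1/(4\alpha\beta))$.*

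*Proof.* Here $m_*=n/(k-1)$, so $b=s$. The quantity $a_n$ has order $f/\epsilon$, so $a=\infty$. Also $\epsilon m$ has order $1/(f\sqrt k)$, and $m/\lambda=1/(kf^2)\to\infty$. Thus (4) holds. Apply Theorem 6 and the formula for $G_s$. ∎

For example, $80\%$ power at level $0.05$ takes about $8.07\sqrt{k-1}/(\epsilon f)$ rows in this regime.

Next we bound the power of two earlier tests. For the test of [2] we use the normal model without truncation, as its own reference distribution does.

**Theorem 11.** *At any alternative with noncentrality $\lambda$, the power of the test of [2] exceeds its null rejection probability by at most $\epsilon\sigma^2\lambda/36$. For the test of [5], run with $F$ tests on subsamples that each contain every group, the excess is at most $\epsilon\lambda/(2\sqrt k)$.*

*Proof.* A $\chi^2_q(\lambda)$ variable can be written as an independent sum $\chi^2_q+\chi^2_{2J}$, where $J$ is Poisson with mean $\lambda/2$. We can therefore couple the null and the alternative so that SSE agrees and SSA differs by $\sigma^2\lambda$ on average. Laplace noise of scale at least $18/\epsilon$ turns a shift of $t$ into total variation distance at most $\epsilon t/36$. This proves the first claim.

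For the second, the ratio of the $\chi^2_{q+2}$ and $\chi^2_q$ densities at $x$ is $x/q$. Their total variation distance is therefore $\frac12\mathbb E|\chi^2_q/q-1|\le1/\sqrt{2q}$. By the Poisson representation, noncentrality $\nu$ moves the law of an $F$ statistic by at most $\nu/\sqrt{8(k-1)}\le\nu/(2\sqrt k)$.

The noncentralities of disjoint subsamples sum to at most $\lambda$. So the lists of verdicts under the two hypotheses can be coupled to differ in at most $\lambda/(2\sqrt k)$ places on average. The output of [5] is an $\epsilon$-differentially private function of this list, so each difference changes the rejection probability by at most $1-e^{-\epsilon}\le\epsilon$. ∎

Whenever (4) holds and $b$ is finite, $\epsilon\lambda=2\pi b_n^2/(\epsilon m_*)\to0$. For bounded $\sigma$, both tests are then asymptotically no better than ignoring the data. In contrast, $V(a,b)$ is arbitrarily close to one for large finite $a$ and $b$.

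Our comparison with [3] and [4] is only heuristic. With equal groups, their sums of absolute deviations fluctuate on the scale $\sqrt{km}$, while an effect in one group moves them by order $\sqrt{m\lambda}$. They should therefore need $\lambda$ of order $k$ in settings where order $\sqrt k$ suffices for Algorithm 1. By Theorem 7, no valid private test, including these, can exceed the limit $V(a,b)$.

## V. Conclusion and Future Work

Under (4), the optimal worst-case power of private one-way ANOVA converges to $V(a,b)$. A rank-based test approaches this limit, and its $p$-value is private and valid for every sample size and every allocation of rows to groups. The formula also shows where the cost of privacy arises. It depends on the allocation only through the smallest group, and when $a$ and $b$ are both finite the test must divide its false positive rate between spread-out and concentrated effects.

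Our power results are asymptotic, and we make no claim that Algorithm 1 beats earlier tests on small databases. The main case left open has $k$, $\lambda$ and $\epsilon\sqrt m$ all of constant order. There the sampling and privacy noise act on the same scale within each group, and our separation into two statistics no longer applies. It would also be useful to find the corresponding limits for factorial designs and for approximate differential privacy.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] Z. Campbell, A. Bray, A. Ritz, and A. Groce, "Differentially private ANOVA testing," arXiv:1711.01335, 2017.

[3] M. Swanberg, I. Globus-Harris, I. Griffith, A. Ritz, A. Groce, and A. Bray, "Improved differentially private analysis of variance," *Proceedings on Privacy Enhancing Technologies*, 2019(3), pp. 310–330.

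[4] S. Couch, Z. Kazan, K. Shi, A. Bray, and A. Groce, "Differentially private nonparametric hypothesis testing," *CCS*, 2019.

[5] Z. Kazan, K. Shi, A. Groce, and A. Bray, "The test of tests: A framework for differentially private hypothesis testing," *ICML*, 2023.

[6] J. Acharya, Z. Sun, and H. Zhang, "Differentially private testing of identity and closeness of discrete distributions," *NeurIPS*, 2018.

[7] C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," *STOC*, 2019.

[8] S. Narayanan, "Private high-dimensional hypothesis testing," *COLT*, 2022.

[9] I. Kim, "Sharp minimax rates for smooth two-sample testing under central differential privacy," arXiv:2607.23974, 2026.

[10] E. K. H. Hung, "Minimax signal detection in regression under differential privacy," arXiv:2611.04064, 2026.

[11] J. Awan and A. Slavković, "Differentially private uniformly most powerful tests for binomial data," *NeurIPS*, 2018.

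[12] Y.-W. Chen, R. Pasupathy, and J. Awan, "Near-optimal private tests for simple and MLR hypotheses," arXiv:2601.21959, 2026.

[13] I. Kim and A. Schrab, "Differentially private permutation tests," arXiv:2310.19043, 2023.

[14] P. J. Huber, "Robust estimation of a location parameter," *Annals of Mathematical Statistics*, vol. 35, 1964.

[15] J. Hájek, Z. Šidák, and P. K. Sen, *Theory of Rank Tests*, 2nd ed. Academic Press, 1999.

[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society, Series B*, vol. 84, 2022.

[18] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.
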